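\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gamin}{\gamma_{\min}}
\newcommand{\pimin}{\bar\pi_{\min}}

\title{An elementary proof of error bounds for estimating a Markov chain
transition matrix from multiple sample paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
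The transition matrix of a Markov chain is often estimated by pooling transition
counts from independent paths whose dynamics only approximately agree. Leskel\"a
and Dreveton proved a nonasymptotic error bound for this estimator. Their proof
uses Paulin's exponential moment bound, which rests on eigenvalue perturbation
theory, and the matrix Freedman inequality. We give a short, self-contained proof
that needs neither. State counts are controlled by one pointwise inequality
together with H\"older's inequality, and transition counts by Hoeffding's lemma
for random signs. The argument covers heterogeneous, nonreversible and
nonstationary chains of any length, as well as corrupted paths. It also gives
smaller constants and removes a logarithmic factor from the error bound.
\end{abstract}

\section{Introduction}

Counting observed transitions is the standard way to fit a Markov chain to data.
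The asymptotic theory of this method goes back to \citet{AG57} and \citet{Bil61},
and its finite-sample accuracy on one long path is by now well understood
\citep{WK21,CDL21}. Panel data, however, consist of many paths, which may be
short and need not follow exactly the same law.

\citet[Theorem 3.1]{LD26} bounded the estimation error in this setting, in terms
of the heterogeneity, the initial distributions and the pseudo-spectral gaps of
the chains. Their proof, the only one that we know of, imports two substantial
results. State counts are handled with an exponential moment bound of
\citet{Pau15}, which follows \citet{Lez98} in estimating the terms of Kato's
series for a perturbed eigenvalue. Transition counts are handled with the matrix
Freedman inequality of \citet{Tro11}, which rests on Lieb's concavity theorem.
Applying the latter involves vectorising the data, computing two predictable
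quadratic variations, bounding their spectral norms, and confining each state
count to an interval.

We prove the theorem without any of these tools. Lemma~\ref{lem:Moment} derives
the exponential moment bound directly from the definition of the pseudo-spectral
gap, using
\begin{equation}
\label{eq:Elementary}
 e^h \le \frac{1}{1-h} \quad (h<1)
 \qquad\text{and}\qquad
 \frac{(x+y)^2}{p+q} \le \frac{x^2}{p} + \frac{y^2}{q} \quad (p,q>0).
\end{equation}
Proposition~\ref{prop:Transitions} replaces the matrix martingale by a product of
scalar factors, and needs only a lower bound on the state count. No concentration
inequality is assumed.

Several ingredients have precedents. Bounding exponential moments by one-step
operator norms is classical \citep{Lez98,LP04,Mia14}. The closest argument to our
norm bound is that of \citet{Kac26}, who uses the Cauchy--Schwarz inequality at
the same point to obtain a short proof of Hoeffding's inequality for Markov
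chains. We split time into residue classes as in \citet{CLLM12} and
\citet{Pau15}. For transition counts we combine the usual union bound for
$\ell_1$ deviations \citep{WOSVW03} with the device of keeping a random
normaliser inside the exponent \citep{dlP99}. The treatment of initial
distributions, of model mismatch and of corrupted paths follows \citet{LD26};
each takes a few lines and is reproved here. Our contribution is the pointwise
estimate \eqref{eq:Pointwise}, which yields a variance-sensitive bound at once,
and the short proof built on it.

Sensitivity to the variance matters because a state of probability $p$ must be
handled with a sample size of order $p^{-1}$. Hoeffding-type bounds lead to
$p^{-2}$, and the elementary Bernstein-type bound of \citet{HL24} to $p^{-3/2}$.
The resolvent method of \citet{Zhu26} gives the right variance term under a
weaker gap condition, but its moment bound has a prefactor $2$, which becomes
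$2^M$ when multiplied over $M$ paths. The sharp inequality of \citet{JSF18}
again uses Kato's series. Elementary bounds of the right order were obtained by
\citet{Wag08} for reversible chains, and by \citet{CLLM12} in terms of the mixing
time or the one-step contraction. The latter proof follows two components of a
vector through a coupled recursion, whereas a single norm bound suffices here.

Section~\ref{sec:Model} sets up the model, Section~\ref{sec:Results} states the
results, and Section~\ref{sec:Conclusions} offers closing remarks. The complete
proofs are in Appendix~\ref{sec:Proofs}.

\section{Model description}
\label{sec:Model}

We work in the model of \citet{LD26}. Let $\Omega$ be a finite state space, with
$|\Omega|\ge 2$ to exclude a trivial case, and let $M,T\ge 1$. The data form a
matrix $(X_{m,t})$, $1\le m\le M$, $0\le t\le T$, with independent rows. Row $m$
is an irreducible aperiodic Markov chain on $\Omega$ that starts from $\mu_m$ and
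moves according to $P_m$. We write $\pi_m$ for its stationary distribution and
$\gamma_m$ for its pseudo-spectral gap (see Appendix~\ref{sec:Notation}). The
target is a stochastic matrix $P$ on $\Omega$.

Visits and transitions are counted by
\[
 N_{m,i} = \sum_{t=1}^T 1(X_{m,t-1}=i), \qquad
 N_i = \sum_{m} N_{m,i}, \qquad
 N_{i,j} = \sum_{m} \sum_{t=1}^T 1(X_{m,t-1}=i,\, X_{m,t}=j).
\]
The \emph{empirical transition matrix} has entries $\hat P_{i,j}=N_{i,j}/N_i$,
with the convention $\hat P_{i,j}=1/|\Omega|$ when $N_i=0$. The \emph{empirical
distribution} has entries $\hat\pi_i=N_i/(MT)$.

\section{Main results}
\label{sec:Results}

The error bounds are stated in Section~\ref{sec:Bounds}. Corrupted data are
treated in Section~\ref{sec:Corrupted}, and consistency in
Section~\ref{sec:Consistency}.

\subsection{Nonasymptotic error bounds}
\label{sec:Bounds}

Matrices are compared in the norm $\|B\|_\infty=\max_i\sum_j|B_{i,j}|$. Model
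mismatch and nonstationarity are measured by
\[
 \Delta_1 = \frac1M\sum_m\|P_m-P\|_\infty, \qquad
 \Delta_\infty = \max_m\|P_m-P\|_\infty, \qquad
 \eta = \frac1M\sum_m \log\sum_i\frac{\mu_m(i)^2}{\pi_m(i)},
\]
so that $\eta$ is the average of the R\'enyi divergences $D_2(\mu_m\|\pi_m)$.
Put $\bar\pi=\frac1M\sum_m\pi_m$, $\pimin=\min_i\bar\pi_i$, and
$\gamin=\min_m\gamma_m$. The main theorem reads as follows.

\begin{theorem}
\label{thm:Matrix}
Let $0<\eps\le1$, and assume that
\begin{equation}
\label{eq:SampleSize}
 \gamin MT \ \ge\ 80\,\frac{\log(2|\Omega|/\eps)+M\eta}{\pimin}.
\end{equation}
Then, with probability at least $1-\eps$,
\begin{equation}
\label{eq:MatrixError}
 \|\hat P-P\|_\infty
 \ \le\ 2\sqrt{\frac{|\Omega|\log4+\log(1/\eps)}{\pimin MT}}
 +\min\Big\{\frac{2\Delta_1}{\pimin},\,\Delta_\infty\Big\}.
\end{equation}
\end{theorem}

The same tools give the companion bound for the empirical distribution.

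\begin{theorem}
\label{thm:Distribution}
Let $0<\eps\le1$. Then, with probability at least $1-\eps$,
\begin{equation}
\label{eq:DistributionError}
 \max_i|\hat\pi_i-\bar\pi_i|
 \ \le\ \sqrt{12\,\frac{\log(2|\Omega|/\eps)+M\eta}{\gamin MT}}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statements]
\label{rem:Comparison}
Let $T'=\gamin T/(1+1/(\gamin T))$. Theorem~3.1 of \citet{LD26} asserts that
\[
 \|\hat P-P\|_\infty
 \ \le\ C_1\sqrt{\frac{|\Omega|\log(4|\Omega|/\eps)}{\pimin MT}}
 +C_2\min\Big\{\frac{\Delta_1}{\pimin},\,\Delta_\infty\Big\}
\]
with probability at least $1-\eps$ whenever
$MT'\ge C_3(\log(4|\Omega|/\eps)+M\eta)/\pimin$. The constants given there are
$(C_1,C_2,C_3)=(7,2,144)$. Because
\[
 T'\le\gamin T
 \qquad\text{and}\qquad
 |\Omega|\log4+\log(1/\eps)\le|\Omega|\log(4|\Omega|/\eps),
\]
Theorem~\ref{thm:Matrix} implies this statement with constants $(2,2,80)$.
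Likewise, Theorem~\ref{thm:Distribution} implies their Theorem~3.2 with
$\sqrt{12}$ in place of $\sqrt{56}$.
\end{remark}

\subsection{Estimation with corrupted rows}
\label{sec:Corrupted}

Suppose now that only a fixed but unknown set of $M_0\ge1$ rows obeys the model.
The other $M_1=M-M_0$ rows are arbitrary sequences in $\Omega$, and may depend on
the uncorrupted ones. The estimator $\hat P$ still uses all rows. A superscript
$(0)$ marks a quantity computed from the uncorrupted rows alone.

\begin{theorem}
\label{thm:Corrupted}
Let $0<\eps\le1$, and assume that
\[
 \gamin^{(0)}M_0T
 \ \ge\ 80\,\frac{\log(2|\Omega|/\eps)+M_0\eta^{(0)}}{\pimin^{(0)}}.
\]
Then, with probability at least $1-\eps$,
\[
 \|\hat P-P\|_\infty
 \ \le\ 2\sqrt{\frac{|\Omega|\log4+\log(1/\eps)}{\pimin^{(0)}M_0T}}
 +\min\Big\{\frac{2\Delta_1^{(0)}}{\pimin^{(0)}},\,\Delta_\infty^{(0)}\Big\}
 +4\,\frac{M_1/M}{\pimin^{(0)}}.
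\]
\end{theorem}

As in Remark~\ref{rem:Comparison}, this implies Theorem~3.5 of \citet{LD26},
whose sample size condition has the square of $\pimin^{(0)}$ in the denominator.

\subsection{Consistency}
\label{sec:Consistency}

Return to uncorrupted data, and consider a sequence of models in which every
parameter may vary. Write $a\ll b$ when $a/b\to0$. Applying
Theorem~\ref{thm:Matrix} for each fixed $\eps$ gives the following.

\begin{corollary}
If
\[
 \log|\Omega|+M\eta\ll\gamin\pimin MT, \qquad
 |\Omega|\ll\pimin MT, \qquad
 \min\{\Delta_1/\pimin,\,\Delta_\infty\}\ll1,
\]
then $\|\hat P-P\|_\infty$ tends to zero in probability.
\end{corollary}

The first condition ensures that every state receives its share of visits, and
the second that these visits suffice to learn a row. Only the first involves
mixing. For a single path, this separation is known from \citet{WK21}.

\section{Conclusions}
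\label{sec:Conclusions}

The error bounds for the pooled estimator follow from two scalar exponential
moment bounds for one path. Neither has a prefactor, so each can be multiplied
over any number of independent paths at no cost. Mixing enters only through the
variance contraction \eqref{eq:Contraction} in Lemma~\ref{lem:Moment}. It would
be interesting to find an equally short proof of such a lemma under the weaker
iterated Poincar\'e inequality used by \citet{HL24} and \citet{Zhu26}, which
would also cover periodic chains.

\appendix
\section{Proofs}
\label{sec:Proofs}

After fixing notation in Section~\ref{sec:Notation}, we prove two concentration
inequalities in Section~\ref{sec:Concentration} and deduce the theorems in
Section~\ref{sec:MainProofs}.

\subsection{Notation}
\label{sec:Notation}

Let $Q$ be an irreducible aperiodic stochastic matrix with stationary
distribution $\rho$. For $u\colon\Omega\to\R$, write $\rho(u)=\sum_i\rho_iu(i)$,
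$\|u\|_\rho^2=\rho(u^2)$, and $\Var_\rho(u)=\|u\|_\rho^2-\rho(u)^2$. The time
reversal $Q^*_{i,j}=\rho_jQ_{j,i}/\rho_i$ is the adjoint of $Q$ in $L^2(\rho)$.
The \emph{pseudo-spectral gap} of $Q$ is
\[
 \gamma(Q)=\sup_{k\ge1}\frac{1-\lambda_2(Q^{*k}Q^k)}{k}\ \in(0,1],
\]
where $\lambda_2$ is the second largest eigenvalue, counted with multiplicity.
The self-adjoint matrix $Q^{*k}Q^k$ has the constant function $1$ as a top
eigenvector. Hence $\lambda_2(Q^{*k}Q^k)$ is the maximum of
$\Var_\rho(Q^ku)/\Var_\rho(u)$ over nonconstant $u$. For every
$0<\gamma<\gamma(Q)$ there is therefore an integer $k\ge1$ such that
\begin{equation}
\label{eq:Contraction}
 k\gamma<1
 \qquad\text{and}\qquad
 \Var_\rho(Q^ku)\le(1-k\gamma)\Var_\rho(u)\quad\text{for all }u.
\end{equation}

We write $\pr$ for the law of the data, and $\pr_\pi$ for the law obtained by
starting each row $m$ from $\pi_m$. The density of $\pr$ with respect to
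$\pr_\pi$ is $\prod_m\mu_m(X_{m,0})/\pi_m(X_{m,0})$, and its second moment under
$\pr_\pi$ equals $e^{M\eta}$. By the Cauchy--Schwarz inequality, every event
$\mathcal A$ satisfies
\begin{equation}
\label{eq:Change}
 \pr(\mathcal A)\le\big(e^{M\eta}\,\pr_\pi(\mathcal A)\big)^{1/2}.
\end{equation}

\subsection{Concentration inequalities}
\label{sec:Concentration}

\subsubsection{Ensemble-time averages}

\begin{lemma}
\label{lem:Moment}
Let $Q$ and $\rho$ be as above, let $(Y_t)$ be a stationary Markov chain with
transition matrix $Q$, and let $0<\gamma\le\gamma(Q)$. If $\rho(f)=0$ and
$\max f<\gamma/2$, then
\[
 \E\exp\Big(\sum_{t=0}^{T-1}f(Y_t)\Big)\le e^{cT},
 \qquad\text{where}\quad
 c=\rho\Big(\frac{2f^2}{\gamma-2f}\Big).
\]
\end{lemma}

\begin{proof}
By continuity of $c$ in $\gamma$, we may assume that $\gamma<\gamma(Q)$. Take $k$
as in \eqref{eq:Contraction}, and put $g=k\gamma$ and $h=2kf$, so that $h<g<1$
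on $\Omega$. Define a linear operator by $Au=e^{kf}Q^ku$.

(i) We first bound the norm of $A$. Fix $u$, and let $a=\rho(u)$ and $w=Q^ku$.
Since $1-h=(g-h)+(1-g)$, the two inequalities in \eqref{eq:Elementary} give,
pointwise on $\Omega$,
\begin{equation}
\label{eq:Pointwise}
 (Au)^2=e^hw^2
 \ \le\ \frac{w^2}{1-h}
 \ \le\ \frac{(ga)^2}{g-h}+\frac{(w-ga)^2}{1-g}.
\end{equation}
We integrate this against $\rho$. Using $\rho(h)=0$, $\rho(w)=a$ and
\eqref{eq:Contraction}, we have
\begin{align*}
 \rho\Big(\frac{g^2}{g-h}\Big)
 &=\rho\Big(g+h+\frac{h^2}{g-h}\Big)=g+2kc,\\
 \rho\Big(\frac{(w-ga)^2}{1-g}\Big)
 &=(1-g)a^2+\frac{\Var_\rho(w)}{1-g}\le\|u\|_\rho^2-ga^2.
\end{align*}
Because $c\ge0$ and $a^2\le\|u\|_\rho^2$, it follows that
$\|Au\|_\rho^2\le\|u\|_\rho^2+2kca^2\le e^{2kc}\|u\|_\rho^2$.

(ii) Split $\{0,\dots,T-1\}$ into its residue classes $I_1,\dots,I_k$ modulo $k$,
some of which may be empty. Along each class, $(Y_t)$ is a stationary chain with
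transition matrix $Q^k$. The Markov property and (i) then give
\[
 \E\exp\Big(k\sum_{t\in I_r}f(Y_t)\Big)
 =\rho\big(A^{|I_r|}1\big)
 \le\big\|A^{|I_r|}1\big\|_\rho
 \le e^{kc|I_r|}.
\]
By H\"older's inequality with $k$ equal exponents,
\[
 \E\prod_{r=1}^k\exp\Big(\sum_{t\in I_r}f(Y_t)\Big)
 \le\prod_{r=1}^k e^{c|I_r|}=e^{cT}. \qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:Averages}
Let $V>0$, and let $f_1,\dots,f_M\colon\Omega\to\R$ satisfy $f_m\le1$,
$\pi_m(f_m)=0$, and $\frac1M\sum_m\pi_m(f_m^2)\le V$. Then for every $s>0$, the
average $S=\frac1{MT}\sum_m\sum_{t=0}^{T-1}f_m(X_{m,t})$ satisfies
\[
 \pr_\pi(S\ge s)\le\exp\Big(-\frac{\gamin MTs^2}{8V+4s}\Big).
\]
\end{proposition}

\begin{proof}
Let $\theta=\gamin s/(4V+2s)$, so that $\gamin-2\theta=4V\theta/s>0$. Apply
Lemma~\ref{lem:Moment} to row $m$ with $f=\theta f_m$ and $\gamma=\gamin$. By
Markov's inequality and the independence of the rows,
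\[
 \pr_\pi(S\ge s)
 \le\exp\Big(-\theta sMT+\frac{2\theta^2V}{\gamin-2\theta}\,MT\Big)
 =e^{-\theta sMT/2}. \qedhere
\]
\end{proof}

\subsubsection{Transition counts}

Centre the transition counts by setting
$R_{i,j}=N_{i,j}-\sum_mN_{m,i}P_m(i,j)$, and write $R_{i,:}$ for row $i$ of this
matrix.

\begin{proposition}
\label{prop:Transitions}
For every state $i$ and all $\delta,n>0$,
\[
 \pr\big(\|R_{i,:}\|_1\ge\delta N_i,\ N_i\ge n\big)
 \le2^{|\Omega|}e^{-\delta^2n/2}.
\]
\end{proposition}

\begin{proof}
A random variable $\xi$ with values in $\{-1,1\}$ satisfies
$\log\E e^{\delta(\xi-\E\xi)}\le\delta^2/2$ \citep{Hoe63}. Indeed, the left side
and its derivative vanish at $\delta=0$, and its second derivative is the
variance of $\xi$ under a tilted law, hence at most $1$.

Fix $\sigma\colon\Omega\to\{-1,1\}$ and let $Z_\sigma=\sum_j\sigma(j)R_{i,j}$.
Then
\[
 e^{\delta Z_\sigma-\delta^2N_i/2}
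 =\prod_m\prod_{t=1}^T\exp\Big(1(X_{m,t-1}=i)
 \Big[\delta\big(\sigma(X_{m,t})-(P_m\sigma)(i)\big)-\frac{\delta^2}{2}\Big]\Big).
\]
By the preceding bound and the Markov property, the factor indexed by $(m,t)$
has conditional mean at most $1$ given $X_{m,0},\dots,X_{m,t-1}$. Thus the
product over $t$ has mean at most $1$, and by independence so does the whole
product. On the event $\{Z_\sigma\ge\delta N_i,\ N_i\ge n\}$ the product is at
least $e^{\delta^2n/2}$, so this event has probability at most
$e^{-\delta^2n/2}$. Since $\|R_{i,:}\|_1=\max_\sigma Z_\sigma$, a union bound
over $\sigma$ completes the proof.
\end{proof}

\subsection{Proofs of main results}
\label{sec:MainProofs}

\begin{proof}[Proof of Theorem~\ref{thm:Matrix}]
Let $n=\frac12\pimin MT$, and let $\delta$ be the first term on the right side
of \eqref{eq:MatrixError}, so that $e^{-\delta^2n/2}=4^{-|\Omega|}\eps$.

(i) Apply Proposition~\ref{prop:Averages} with $f_m=\pi_m(i)-1_{\{i\}}$,
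$V=\bar\pi_i$ and $s=\bar\pi_i/2$. Here $S=\bar\pi_i-N_i/(MT)$, so that
$\pr_\pi(N_i<n)\le e^{-\gamin\bar\pi_iMT/40}$. A union bound,
\eqref{eq:Change} and \eqref{eq:SampleSize} give
\[
 \pr\big(\min_iN_i<n\big)
 \le|\Omega|^{1/2}\exp\Big(\frac{M\eta}{2}-\frac{\gamin\pimin MT}{80}\Big)
 \le\frac\eps2.
\]

(ii) By Proposition~\ref{prop:Transitions}, the probability that some state $i$
has both $N_i\ge n$ and $\|R_{i,:}\|_1\ge\delta N_i$ is at most
$|\Omega|2^{-|\Omega|}\eps\le\eps/2$. Hence, with probability at least $1-\eps$,
\begin{equation}
\label{eq:Good}
 N_i\ge n \quad\text{and}\quad \|R_{i,:}\|_1\le\delta N_i
 \qquad\text{for all }i.
\end{equation}

(iii) On the event \eqref{eq:Good}, we may write
\[
 (\hat P-P)_{i,:}=\frac{R_{i,:}}{N_i}+\sum_m\frac{N_{m,i}}{N_i}(P_m-P)_{i,:}.
\]
The first term has $\ell_1$ norm at most $\delta$. The weights $N_{m,i}/N_i$ sum
to one, so the second term has $\ell_1$ norm at most $\Delta_\infty$. Each weight
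is at most $T/n=2/(\pimin M)$, so this norm is also at most $2\Delta_1/\pimin$.
This proves \eqref{eq:MatrixError}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Distribution}]
Let $s$ be the right side of \eqref{eq:DistributionError}. There is nothing to
prove unless $s\le1$. Apply Proposition~\ref{prop:Averages} with
$f_m=\pm(1_{\{i\}}-\pi_m(i))$ and $V=\frac14$, so that $8V+4s\le6$. A union bound
over states and the two signs, followed by \eqref{eq:Change}, gives
\[
 \pr\big(\max_i|\hat\pi_i-\bar\pi_i|\ge s\big)
 \le(2|\Omega|)^{1/2}\exp\Big(\frac{M\eta}{2}-\frac{\gamin MTs^2}{12}\Big)
 \le\eps. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Corrupted}]
Apply the proof of Theorem~\ref{thm:Matrix} to the uncorrupted rows. With
probability at least $1-\eps$, the error $\|\hat P^{(0)}-P\|_\infty$ is at most
the sum of the first two terms of the claimed bound, and
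$N_i^{(0)}\ge\frac12\pimin^{(0)}M_0T$ for all $i$. On this event, row $i$ of
$\hat P$ is a convex combination of row $i$ of $\hat P^{(0)}$ and another
stochastic vector. Since $N_i-N_i^{(0)}\le M_1T$, the weight of the latter is
\[
 \frac{N_i-N_i^{(0)}}{N_i}
 \le\frac{M_1T}{\frac12\pimin^{(0)}M_0T+M_1T}
 \le\frac{2M_1}{\pimin^{(0)}M}.
\]
Two stochastic vectors are at $\ell_1$ distance at most $2$. Hence
$\|\hat P-\hat P^{(0)}\|_\infty\le4M_1/(\pimin^{(0)}M)$, and the triangle
inequality completes the proof.
\end{proof}

\end{document}
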